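\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\M}{{\cal M}}
\newcommand{\RID}{{\rm \scriptscriptstyle RID}}
\newcommand{\RrSD}{{\rm \scriptscriptstyle RrSD}}
\newcommand{\RsSD}{{\rm \scriptscriptstyle RsSD}}
\newcommand{\UTDq}{{\rm \scriptscriptstyle UTDq}}

\begin{document}
\title{A Short Proof of the Tight Bounds\\ for Non-Adaptive Randomized Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Tight Bounds for Randomized Group Testing}
\institute{}
\maketitle

\begin{abstract}
Bshouty, Haddad and Haddad-Zaknoon determined, for four models of random test matrices, the leading constant in the number of tests needed to find at most $d$ defectives among $n$ items. We give a short, self-contained proof of all four theorems. One lemma yields every upper and lower bound for fixed $d$. One pair of inequalities, shared by the constant column weight and transversal models, yields their common constant $1/\ln^2 2$ as $d\to\infty$. The proof works for every constant failure probability and every alphabet size.
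\end{abstract}

\section{Introduction}
In \emph{group testing}, an unknown set $I\subseteq[n]=\{1,\ldots,n\}$ of at most $d$ \emph{defective} items has to be found. A \emph{test} is a subset of $[n]$, and its answer tells whether it meets $I$. The problem goes back to Dorfman~\cite{D43}; see \cite{AJS19,DH06} for its history and applications.

A \emph{non-adaptive} algorithm fixes its $m$ tests beforehand, as the rows of a binary $m\times n$ matrix $M$. We consider four standard ways to draw $M$ at random.
\begin{enumerate}
\item \emph{Random incidence design} (RID). The entries are independent, and each is $0$ with probability $p$.
\item \emph{Random $r$-size design} (RrSD). The rows are independent uniform vectors of weight $r$.
\item \emph{Random $s$-set design} (RsSD). The columns are independent uniform vectors of weight $s$.
\item \emph{Uniform transversal design} (UTDq). Draw an $(m/q)\times n$ matrix $M'$ of independent uniform symbols from $[q]$, where $q\ge2$. Every row of $M'$ gives $q$ tests: for each symbol, the set of items that received it.
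\end{enumerate}

A row of $M$ is \emph{good} if it contains no item of $I$. An item outside $I$ is \emph{hidden} if it lies in no good row. The matrix is \emph{$(n,I)$-disjunct} if no item is hidden, so that discarding the items of the negative tests leaves exactly $I$. It is \emph{$(n,I)$-separable} if no other set of at most $d$ items gives the same answers as $I$.

Fix $0<\delta<1$. For a model $\M$, let $m^D_\M(n,d)$ be the least $m$ for which some value of the parameter ($p$, $r$, $s$ or $q$) has the following property: for each $I$ with $|I|\le d$, the matrix is $(n,I)$-disjunct with probability at least $1-\delta$. Define $m_\M(n,d)$ in the same way with ``separable'' in place of ``disjunct''. The constants studied in~\cite{BHH19} are
$$c^D_\M(d)=\lim_{n\to\infty}\frac{m^D_\M(n,d)}{\ln n},\quad
c_\M(d)=\lim_{n\to\infty}\frac{m_\M(n,d)}{\ln n},\quad
c_\M=\lim_{d\to\infty}\frac{c_\M(d)}{d}.$$
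The existence of the middle limit is taken for granted there. We do not need it: our values of $c_\M$ hold whether it is read as a lower or as an upper limit.

\subsection{Old and New Results}
Bshouty, Haddad and Haddad-Zaknoon~\cite{BHH19} show that
$$c^D_\RID(d)=c^D_\RrSD(d)=ed,\qquad c_\RID=c_\RrSD=e,\qquad c_\RsSD=c_\UTDq=\frac1{\ln^22},$$
and give exact formulas for $c^D_\RsSD(d)$ and $c^D_\UTDq(d)$. Their four theorems are Theorems~\ref{T1}--\ref{T4} below. Their proof consists of ten one-sided bounds. It uses Chernoff bounds, Stirling's formula and, in three of the models, separate arguments for different ranges of the parameter.

Parts of the result have other proofs. For RID, Chan et al.~\cite{CCJS11} give the upper bound and Aldridge~\cite{A17} the lower bound. D'yachkov et al.~\cite{DVPS14} obtain the RsSD formula and its asymptotics, together with error exponents, by a large deviation analysis. The constant $1/\ln^22$ also appears for near-constant column weights~\cite{JAS19} and, as an upper bound, for the Kautz--Singleton design~\cite{TS26}. The quantity in the UTDq formula is an information rate of a multiple-access channel whose asymptotics are studied in~\cite{WZ97}.

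Like \cite{A17,BHH19,DVPS14,JAS19}, we condition on the defective columns and consider the probability $Q$ that a given item is hidden. Three observations then shorten the proof.

First, we apply concentration directly to $\ln(1/Q)$. It stays close to $m\rho$ for an explicit \emph{rate} $\rho$, listed in Table~\ref{tab}, and it does so uniformly in the parameter. A single lemma therefore gives both bounds in all four models, with no separate argument for very sparse or very dense matrices.

Second, with the right normalization of $r$, the RrSD and RID models can be coupled so that they almost always have the same $Q$.

Third, let $g_k(\alpha)=-\alpha\ln(1-(1-\alpha)^k)$, where $\alpha$ is the fraction of ones in a column. For $d\ge2$ and $0<\alpha<1$, the rates of RsSD and UTDq both satisfy
\begin{equation}\label{sand}
g_d(\alpha)\le\rho\le g_{d-1}(\alpha).
\end{equation}
This replaces all asymptotic analysis in $d$, and gives in both models
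\begin{equation}\label{expl}
\frac{d-1}{\ln^22}\le c^D_\M(d)\le\frac{d+2}{\ln^22}.
\end{equation}
For UTDq, the lower bound of~\cite{BHH19} distinguishes two ranges of $q$ and three classes of rows, with tail estimates for the classes. Here it follows from Jensen's inequality and one exact identity.

The expressions for $Q$ and the two negative correlation computations below appear in~\cite{BHH19}, and we rederive them. The use of $\E[\ln(1/Q)]$ as a rate is in the spirit of Forney's bound for decoding without undetected errors~\cite{F68}. The identity rests on the symmetry familiar from min-wise hashing~\cite{B97}. Some lemmas of~\cite{BHH19} also record lower order terms in $n$. These are not part of the four theorems, and we do not track them.

\begin{table}\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|}\hline
Model & $Q$ & Rate $\rho$\\ \hline\hline
RID, RrSD & $p^X$ & $p^d\ln(1/p)$\\ \hline
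RsSD & $\binom{m-X}{s}/\binom ms$ & $\int_0^\alpha\ln\frac{1-t}{\beta-t}\,dt$\\ \hline
UTDq & $\prod_t (S_t/q)$ & $\frac1q\E[\ln(q/S_1)]$\\ \hline
\end{tabular}
\medskip
\caption{The rates. Here $X$ is the number of good rows, $\beta=1-(1-\alpha)^d$, and $S_t$ is the number of distinct symbols of the defective items in row $t$ of $M'$.}\label{tab}
\end{table}

\section{The Rate of a Model}
From now on $d\ge1$ is fixed, $n\to\infty$ and $m=O(\ln n)$. Subject to this, $m$ and the parameter may depend on $n$ in any way. We write w.h.p.\ for ``with probability tending to $1$''. We normalize the parameters $r$ and $s$ to
$$p=\max\left(0,\,1-\frac r{n-d}\right)\qquad\mbox{and}\qquad\alpha=\frac sm.$$

All four models are invariant under permutations of the columns, so we take $I=[d]$ unless stated otherwise. Let $Q$ be the conditional probability, given the first $d$ columns, that a fixed item $j>d$ is hidden.

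\begin{definition}
A function $\rho$ of the parameter $p$, $\alpha$ or $q$ is a \emph{rate} of the model if the following hold.
\begin{enumerate}
\item[(A)] Given the first $d$ columns, any two distinct items are both hidden with probability at most $Q^2$.
\item[(B)] $(\ln(1/Q)-m\rho)/\ln n\to0$ in probability.
\item[(C)] $\rho$ attains a maximum $\rho^*>0$, and is continuous on $[0,1]$ if its variable is $p$ or $\alpha$.
\end{enumerate}
\end{definition}
Condition (A) is automatic when the columns are independent, that is, in every model except RrSD. By Markov's inequality, (B) holds if $\E|\ln(1/Q)-m\rho|=o(\ln n)$. In particular, it holds if $\ln(1/Q)$ has mean $m\rho$ and variance $O(m)$.

\begin{lemma}\label{main}
If $\M$ has rate $\rho$, then $c^D_\M(d)=1/\rho^*$. If $\M$ has a rate for every $d$, and $c^D_\M(d)/d\to c$ as $d\to\infty$, then $c_\M=c$.
\end{lemma}
\begin{proof}
Given the first $d$ columns, the number $Z$ of hidden items has mean $\mu=(n-d)Q$ and, by (A), variance at most $\mu$. Under this conditioning, the inequalities of Markov and Chebyshev give
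\begin{equation}\label{mom}
\Pr[Z>0]\le\mu\qquad\mbox{and}\qquad\Pr[Z=0]\le1/\mu.
\end{equation}
Fix $0<\epsilon<1$.

\emph{Lower bound.} If $m\le(1-\epsilon)(\ln n)/\rho^*$, then (B) gives $\mu\ge n^{\epsilon/2}$ w.h.p., so w.h.p.\ $M$ is not $(n,I)$-disjunct. This applies to the best choice, for each $n$, of such an $m$ and of the parameter. Hence $m^D_\M(n,d)>(1-\epsilon)(\ln n)/\rho^*$ for large $n$.

\emph{Upper bound.} Take $m=(1+\epsilon)(\ln n)/\rho^*+O(1)$ and a maximizing parameter, rounding $r$ or $s$ to an integer, or $m$ to a multiple of $q$. Then $\rho\to\rho^*$ by (C), and $\mu\le n^{-\epsilon/2}$ w.h.p.\ by (B). So for each $I$ of size $d$, w.h.p.\ $M$ is $(n,I)$-disjunct. The same follows for smaller sets: each is the intersection of two sets of size $d$, and a matrix that is disjunct for two sets is disjunct for their intersection. Letting $\epsilon\to0$ gives $c^D_\M(d)=1/\rho^*$.

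\emph{Separability.} Let $|I|\le d$. The matrix of the upper bound is w.h.p.\ disjunct for all of the at most $2^d$ subsets of $I$, and then it is $(n,I)$-separable.\footnote{Disjunctness for $I$ alone is not enough, since a defective column could be zero.} Indeed, if $J$ gives the same answers as $I$, then disjunctness for $I$ gives $J\subseteq I$, and disjunctness for $J$ gives $I\subseteq J$. In the other direction, if $|I|\le d-1$ and $j$ is hidden, then $I\cup\{j\}$ gives the same answers as $I$. Thus $m_\M(n,d)\ge m^D_\M(n,d-1)$, and for $d\ge2$,
$$c^D_\M(d-1)\le\liminf_{n\to\infty}\frac{m_\M(n,d)}{\ln n}\le\limsup_{n\to\infty}\frac{m_\M(n,d)}{\ln n}\le c^D_\M(d).$$
Divide by $d$ and let $d\to\infty$.\qed
\end{proof}

\section{The RID Model}
We begin with independent entries, each equal to $0$ with probability $p$.

\begin{theorem}\label{T1}
$c^D_\RID(d)=ed$ and $c_\RID=e$.
\end{theorem}
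Put $\rho(p)=p^d\ln(1/p)$ and $\rho(0)=0$. This function is continuous, and its maximum is $1/(ed)$, attained at $p^d=1/e$. By Lemma~\ref{main}, the next lemma proves the theorem.

\begin{lemma}\label{rid}
The function $\rho(p)$ is a rate of RID.
\end{lemma}
\begin{proof}
Only (B) remains. If $p=0$, then $Q=1$ and $\rho=0$. Otherwise $Q=p^X$, where the number $X$ of good rows has distribution ${\rm Bin}(m,p^d)$. So $\ln(1/Q)=X\ln(1/p)$ has mean $m\rho(p)$. Its variance is at most $mp^d\ln^2p\le m$, because $p\ln^2p\le4/e^2$ on $(0,1]$.\qed
\end{proof}

\section{The RrSD Model}
Fixing the weight of the rows does not change the constants.

\begin{theorem}\label{T2}
$c^D_\RrSD(d)=ed$ and $c_\RrSD=e$.
\end{theorem}
By Lemma~\ref{main}, it is enough to show that the rate is unchanged.

\begin{lemma}
The function $\rho(p)=p^d\ln(1/p)$ is a rate of RrSD.
\end{lemma}
\begin{proof}
If $r>n-d$, no row is good, so $Q=1$ and $\rho=0$. Otherwise $p=1-r/(n-d)$. Given the first $d$ columns, the $X$ good rows are independent uniform $r$-subsets of the other $n-d$ items. Each misses a given item with probability $p$, and two given items with probability $p\,(1-r/(n-d-1))\le p^2$. Hence $Q=p^X$ and (A) holds.

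The rows are good independently, each with probability
$$\gamma=\prod_{i=0}^{d-1}\left(1-\frac r{n-i}\right).$$
Every factor lies in $[p,1]$ and exceeds $p$ by at most $d/n$, so $0\le\gamma-p^d\le d^2/n$. Coupling row by row, we can make $X$ equal to a ${\rm Bin}(m,p^d)$ variable except with probability at most $md^2/n=o(1)$. Thus (B) follows from Lemma~\ref{rid}.\qed
\end{proof}

\section{The RsSD Model}
Now the columns have weight $s=\alpha m$. Let $\beta=1-(1-\alpha)^d$, and let $H$ be the binary entropy function, in bits.

\begin{theorem}\label{T3}
$$c^D_\RsSD(d)=\frac1{(\ln2)\max_{0<\alpha\le1}\left(H(\alpha)-\beta H(\alpha/\beta)\right)}\qquad\mbox{and}\qquad c_\RsSD=\frac1{\ln^22}.$$
\end{theorem}
Put $\rho(\alpha)=(\ln2)(H(\alpha)-\beta H(\alpha/\beta))$. It extends continuously to $[0,1]$, with $\rho(0)=\rho(1)=0$. The derivative of $(\ln2)\,bH(t/b)$ with respect to $t$ is $\ln((b-t)/t)$. Taking $b=1$ and $b=\beta$, we get
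\begin{equation}\label{int}
\rho(\alpha)=\int_0^\alpha\ln\frac{1-t}{\beta-t}\,dt.
\end{equation}
For $0<\alpha<1$ the integrand is positive and increasing. In particular, (C) holds.

\begin{lemma}\label{rssd}
The function $\rho(\alpha)$ is a rate of RsSD, and it satisfies~(\ref{sand}).
\end{lemma}
\begin{proof}
If $s\in\{0,m\}$, then $Q=1$ and $\rho=0$, so let $0<s<m$. Let $Y\in[s,m]$ be the number of rows that are not good. A row is good with probability $(1-\alpha)^d$, and two rows are both good with probability $(1-\alpha)^d(1-s/(m-1))^d\le(1-\alpha)^{2d}$. So $\E[Y]=\beta m$ and $\Var[Y]\le m$.

An item is hidden when all its $s$ ones fall in these $Y$ rows. Hence
$$\ln(1/Q)=\ell(Y),\qquad\mbox{where}\qquad\ell(y)=\sum_{i=0}^{s-1}\ln\frac{m-i}{y-i}.$$
On $[s,m]$ we have $|\ell'|\le\sum_{i<s}1/(s-i)\le1+\ln m$, and therefore
$$\E|\ell(Y)-\ell(\beta m)|\le\sqrt m\,(1+\ln m).$$
Next, $\ell(\beta m)=\sum_{i<s}f(i)$ for the positive increasing function $f(t)=\ln\frac{m-t}{\beta m-t}$. This sum lies between $\int_0^{s-1}f$ and $\int_0^sf$, and the latter equals $m\rho(\alpha)$ by~(\ref{int}). As $\beta m\ge s$,
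$$|\ell(\beta m)-m\rho(\alpha)|\le\int_{s-1}^s\ln\frac m{s-t}\,dt=1+\ln m.$$
Both errors are $o(\ln n)$, which proves (B).

For $d\ge2$, the integrand in~(\ref{int}) increases from $-\ln(1-(1-\alpha)^d)$ at $t=0$ to $-\ln(1-(1-\alpha)^{d-1})$ at $t=\alpha$. This is~(\ref{sand}).\qed
\end{proof}

Lemma~\ref{main} now gives the formula for $c^D_\RsSD(d)$. By~(\ref{sand}) and the elementary bounds on $g_k$ in Lemma~\ref{calc},
$$\frac{\ln^22}{d+2}\le\rho^*\le\frac{\ln^22}{d-1}.$$
This is~(\ref{expl}), so Lemma~\ref{main} gives $c_\RsSD=1/\ln^22$, and Theorem~\ref{T3} is proved.

\section{The Uniform Transversal Design Model}
Let $R_{q,d,i}$ count the strings in $[q]^d$ with exactly $i$ distinct symbols, and let $P_{q,d}=\prod_{i=1}^d(i/q)^{R_{q,d,i}/q^d}$.

\begin{theorem}\label{T4}
$$c^D_\UTDq(d)=\min_q\frac q{-\ln P_{q,d}}\qquad\mbox{and}\qquad c_\UTDq=\frac1{\ln^22}.$$
\end{theorem}
Let $v_1,\ldots,v_d$ be independent and uniform in $[q]$, and put $V=\{v_1,\ldots,v_d\}$ and $S=|V|$. Since $\Pr[S=i]=R_{q,d,i}/q^d$,
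$$\rho(q):=\frac{-\ln P_{q,d}}q=\frac1q\,\E\left[\ln\frac qS\right].$$
We have $0<\rho(q)\le(\ln q)/q\to0$ as $q\to\infty$, so (C) holds.

\begin{lemma}\label{utd}
The function $\rho(q)$ is a rate of UTDq, and it satisfies~(\ref{sand}) with $\alpha=1/q$.
\end{lemma}
\begin{proof}
An item is hidden when, in every row of $M'$, it shares its symbol with a defective item. So $\ln(1/Q)$ is a sum of $m/q$ independent copies of $\ln(q/S)$. Its mean is $m\rho(q)$, and its variance is at most $m\ln^2d$ because $1\le S\le d$. This proves (B).

For~(\ref{sand}), apply Jensen's inequality in both directions:
$$-\ln\E[S/q]\le q\rho(q)\le\ln\E[q/S].$$
The left side is $qg_d(\alpha)$, since $\E[S/q]=1-(1-\alpha)^d$. For the right side, note that given $V$, the symbol $v_1$ is uniform in $V$ by symmetry. Hence $\E[1/S]=\Pr[v_1=\min V]$. Summing over the values $v_1=j+1$, and using $1-j\alpha\le(1-\alpha)^j$, we get for $d\ge2$
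$$\E\left[\frac qS\right]=\sum_{j=0}^{q-1}(1-j\alpha)^{d-1}\le\sum_{j=0}^\infty(1-\alpha)^{j(d-1)}=\frac1{1-(1-\alpha)^{d-1}}.$$
So the right side is at most $qg_{d-1}(\alpha)$.\qed
\end{proof}

As in the previous section, Lemmas~\ref{main} and~\ref{calc} give the formula for $c^D_\UTDq(d)$, the bounds~(\ref{expl}), and $c_\UTDq=1/\ln^22$. This proves Theorem~\ref{T4}.

The proof covers all $q\ge2$. If the model is restricted to $q\ge d$, as in the analysis of~\cite{BHH19}, it applies unchanged with the minimum taken over those $q$, since the $q$ of Lemma~\ref{calc} exceeds $d$.

\begin{remark}
The last computation also gives a lower bound that involves no limits. By~(\ref{mom}) and Lemma~\ref{calc}, for all $n>d\ge2$ and all $m$ and $q$, a UTDq matrix is $(n,[d])$-disjunct with probability at most
$$\E\left[\frac1\mu\right]=\frac{(\E[q/S])^{m/q}}{n-d}\le\frac1{n-d}\exp\left(\frac{m\ln^22}{d-1}\right).$$
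\end{remark}

\appendix
\section{Preliminaries}
Here are the two bounds on $g_k(\alpha)=-\alpha\ln(1-(1-\alpha)^k)$ used above.

\begin{lemma}\label{calc}
Let $k\ge1$ and $q=\lceil k/\ln2\rceil+1$. Then
$$g_k(\alpha)\le\frac{\ln^22}k\quad\mbox{for all }0<\alpha<1,\qquad\mbox{and}\qquad g_k(1/q)\ge\frac{\ln^22}{k+2}.$$
\end{lemma}
\begin{proof}
Put $y=(1-\alpha)^k$. Then $k\alpha\le-\ln y$, so $kg_k(\alpha)\le\ln y\,\ln(1-y)$. The derivative of this product is $u(1-y)-u(y)$, where $u(y)=-\ln(1-y)/y=\sum_{i\ge0}y^i/(i+1)$ is increasing. The product is therefore largest at $y=1/2$, where it equals $\ln^22$.

For the second bound, $(1-1/q)^k\ge e^{-k/(q-1)}\ge1/2$. Hence $g_k(1/q)\ge(\ln2)/q$, and $q\le(k+2)/\ln2$.\qed
\end{proof}

\end{document}
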